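\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{The worst-case loss in normal approximation for \\ symmetric functions of hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For several geometric functionals, the known rate of normal approximation under a hidden Markov model is the iid rate times a power of $\ln n$. We show that this does not extend to general symmetric Lipschitz functions. We construct such functions on $[0,1]^n$ which obey a Berry--Esseen bound of order $n^{-1/2}$, uniformly over all iid samples with density at most $n$, but whose Kolmogorov distance to the normal laws has order $(\ln n)^{-1/2}$ under explicit two-state hidden Markov models. This loss is the largest possible for finite, irreducible and aperiodic hidden chains with positive transitions or comparable emission laws. For these, a symmetric function within $\ep\in[1/n,1/2]$ of a normal law under each iid mixture of the emission laws is within $C/\sqrt{\ln(1/\ep)}$ of a normal law under the hidden Markov model.
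\end{abstract}

\section{Introduction}

Consider a statistic $W=f(X_1,\ldots,X_n)$ of observations in a Polish space $E$. Write $\cN$ for a standard normal variable, $\Phi$ for its distribution function, and $d_K(W,W')\coloneqq\sup_x|\PP(W\le x)-\PP(W'\le x)|$. We measure the departure of $W$ from normality by
\[
D(W)\coloneqq\inf_{\mu\in\R,\ \sigma>0}d_K(W,\mu+\sigma\cN),
\]
or, when $0<\Var W<\infty$, by the larger quantity
\[
D^*(W)\coloneqq d_K\left(\frac{W-\E W}{\sqrt{\Var W}},\cN\right).
\]
The function $f$ is \emph{symmetric} if it is invariant under permutations of its arguments, and \emph{Lipschitz} if $|f(x)-f(y)|\le\sum_i\mathbf 1_{x_i\ne y_i}$.

In a hidden Markov model $(Z,X)$, the $X_i$ are independent given a Markov chain $Z$, and $X_i$ has law $m_s$ when $Z_i=s$. Throughout, $Z$ is time homogeneous, irreducible and aperiodic on a finite set $\mathcal S$ with $|\mathcal S|\ge2$. It has transition matrix $P$, stationary law $p^*$ and an arbitrary initial law. For a probability vector $p$ on $\mathcal S$, let $X^p$ be an iid sample of size $n$ from $\sum_sp_sm_s$.

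For independent observations, general bounds in normal approximation are due to Chatterjee~\cite{C} and to Lachi\`eze-Rey and Peccati~\cite{LRP}; see also~\cite{GP,LSY} for geometric functionals. Houdr\'e and Kerchev~\cite{HK} carried the bounds of~\cite{C,LRP} over to hidden Markov models. They treated Voronoi approximation and a covering process, with emission densities bounded above and below, and their rates are the iid ones up to powers of $\ln n$ (for the covering process, provided the variance has order $n$). A loss of the same kind appears in the bounds of Bentkus, G\"otze and Tikhomirov~\cite{BGT} for a sum of mixing variables plus a remainder, which Williams and Hafouta~\cite{WH} have extended to non-stationary sequences.

Each of these proofs uses the structure of the statistic. The functionals of~\cite{HK} are symmetric (when the grains are equal), so one may hope for a general theorem: a symmetric function with a given rate under all the relevant iid laws should keep that rate, up to logarithms, under a hidden Markov model. We determine how much of this is true. Our main example is a sequence of symmetric Lipschitz functions $f_n$ on $[0,1]^n$ such that, for large $n$,
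\[
D^*(f_n(X))\le\frac{C}{\sqrt n}\quad\text{for every iid sample with density at most }n,
\]
with $C$ an absolute constant, whereas
\[
D(f_n(X))\ge\frac{c}{\sqrt{\ln n}}
\]
for a family of two-state hidden Markov models, with $c$ depending on the model. Their emission densities can be arbitrarily close to $1$, and their transition probabilities arbitrarily close to $1/2$. Along a subsequence, the lower bound holds for every model with bounded emission densities for which a certain sum of covariances is nonzero.

We also prove a matching upper bound. Suppose that $P$ is positive or that the $m_s$ are comparable. If $f$ is symmetric, $1/n\le\ep\le1/2$, and $D(f(X^p))\le\ep$ for all $p$ near $p^*$, then $D(f(X))\le C/\sqrt{\ln(1/\ep)}$. So a locally uniform central limit theorem always passes to such a model, but a polynomial rate may become logarithmic. We know of no earlier result in either direction.

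The modulus $1/\sqrt{\ln(1/\ep)}$ also governs the stability of Cram\'er's decomposition theorem, by work of Sapogov~\cite{Sa} and Maloshevskii~\cite{M}. Our upper bound borrows Sapogov's device of truncating and then studying a Laplace transform on a large complex disc. The closest precedent for our example is due to Lou, Bresler and Pananjady~\cite{LBP}. Using signed kernels, they turn an $N(\theta,1)$ observation into a nearly normal one whose mean is nonlinear in $\theta$. We need such a transformation to be smooth, valid for all real $\theta$, and to alter the variance as well, and we build it differently.

Section~\ref{s:upper} proves the upper bound. Section~\ref{s:gauss} constructs a function of Gaussian variables whose approximate normality survives any change in the mean of one argument, but not a change in its variance. Section~\ref{s:lower} derives from it the example above, and a second one on three letters.

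\section{Normal approximation via occupation counts}\label{s:upper}

In this section we assume that
\begin{equation}\label{eq:A}
P_{s,s'}>0\ \text{ for all }s,s',\qquad\text{or}\qquad m_s\le Km_{s'}\ \text{ for all }s,s',
\end{equation}
for some $K<\infty$. The second alternative holds when the emission densities lie between two positive constants. The constants $c,C>0$ may change from line to line, and depend only on $P$ and $K$.

\begin{thm}\label{thm:upper}
Assume~\eqref{eq:A}. Let $f:E^n\to\R$ be symmetric and measurable, and let $1/n\le\ep\le1/2$. Suppose that $D(f(X^p))\le\ep$ for every probability vector $p$ with $\max_s|p_s-p_s^*|\le\sqrt{\ln(1/\ep)/n}$. Then
\begin{equation}\label{eq:upper}
D(f(X))\le\frac{C}{\sqrt{\ln(1/\ep)}}.
\end{equation}
If also $0<\|f(X)-\E f(X)\|_4\le A\sqrt{\Var f(X)}<\infty$, then~\eqref{eq:upper} holds for $D^*$, with $C$ depending in addition on $A$.
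\end{thm}

Fixing $\ep$, letting $n\to\infty$ and then $\ep\to0$ gives a qualitative statement.

\begin{cor}
Assume~\eqref{eq:A} with $P$ and $K$ fixed; the space $E$ and the laws $m_s$ may depend on $n$. Let $f_n$ be symmetric and measurable. If $D(f_n(X^{p_n}))\to0$ along every sequence $p_n=p^*+O(n^{-1/2})$, then $D(f_n(X))\to0$.
\end{cor}

The proof rests on the fact that a symmetric function feels the hidden chain only through its occupation counts. A change of $p$ shifts the mean of these counts, while Markov dependence alters their covariance.

\subsection{Construction of $G$}

Write $\mathcal S=\{0,\ldots,k\}$. Let $\lambda=0$ under the first alternative of~\eqref{eq:A}, and $\lambda=1/(2K)$ otherwise. Then
\[
\tilde m_s\coloneqq\frac{1}{1-\lambda}\Big(m_s-\lambda\sum_{s'}p^*_{s'}m_{s'}\Big)
\]
is a probability measure. Independently for each $i$, let the label $L_i$ be $Z_i$ with probability $1-\lambda$, and a fresh draw from $p^*$ otherwise. Drawing $X_i$ from $\tilde m_{L_i}$ reproduces the hidden Markov model. If the $Z_i$ are instead iid with law $p$, it produces $X^p$, and the labels are iid with law $p'=(1-\lambda)p+\lambda p^*$.

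Let $T=(\#\{i:L_i=s\})_{1\le s\le k}$ and $\bar p=(p_s^*)_{1\le s\le k}$. The matrix $\Lambda=\operatorname{diag}(\bar p)-\bar p\,\bar p^{\,\top}$ is positive definite. With $U$ uniform on $(-1/2,1/2)^k$ and independent of the rest, set
\[
G\coloneqq(n\Lambda)^{-1/2}(T+U-n\bar p).
\]
The vector $T$ is a function of $G$. By symmetry, the law of $f$ given the labels depends only on $T$. Hence its law given $G$ is a kernel $Q(G,\cdot)$, \emph{the same for $X$ and for every $X^p$}.

For $\theta\in\R^k$, define $p(\theta)$ by requiring that its coordinates sum to one and that $(p'_s)_{1\le s\le k}=\bar p+\Lambda^{1/2}\theta/\sqrt n$. The Cauchy--Schwarz inequality gives $|p'_s-p^*_s|\le|\theta|\sqrt{p^*_s(1-p^*_s)/n}$ for $0\le s\le k$, and so
\begin{equation}\label{eq:ptheta}
\max_s|p_s(\theta)-p_s^*|\le|\theta|/\sqrt n.
\end{equation}

\begin{lem}\label{lem:llt}
There is a positive definite matrix $\Sigma$, depending only on $P$ and $\lambda$, such that the following holds for $n\ge C$. Under the hidden Markov model, the law of $G$ is within $Cn^{-1/3}$ of $N(0,\Sigma)$ in total variation. For $X^{p(\theta)}$ with $|\theta|\le\sqrt{\ln n}$, it is within $Cn^{-1/3}$ of $N(\theta,I)$.
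\end{lem}

\begin{proof}
Given $Z_2,Z_4,\ldots$, the labels are independent. By~\eqref{eq:A}, each of $L_3,L_5,\ldots$ then takes every value with probability at least $c$. Therefore
\begin{equation}\label{eq:cf}
|\E e^{iu\cdot T}|\le Ce^{-cn|u|^2},\qquad u\in[-\pi,\pi]^k.
\end{equation}
Put $u_0=0$, and consider the matrix with entries $P_{s,s'}\E[e^{iu_{L_1}}|Z_1=s']$. For small $u$ it has a simple leading eigenvalue $e^{\varphi(u)}$, analytic in $u$, and
\[
\E e^{iu\cdot T}=(1+O(|u|))e^{n\varphi(u)}+O(e^{-cn}),\qquad\varphi(u)=i\bar p\cdot u-\tfrac12u\cdot\Lambda'u+O(|u|^3).
\]
Taking $u$ of order $n^{-1/2}$ in~\eqref{eq:cf} shows that $\Lambda'$ is positive definite. By Fourier inversion, $\PP(T=t)$ is within $Cn^{-(k+1)/2}$ of the $N(n\bar p,n\Lambda')$ density at $t$, for all $t\in\mathbb Z^k$. Thus the density of $G$ is uniformly within $Cn^{-1/2}$ of that of $N(0,\Sigma)$, where $\Sigma=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$.

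The same computation applies to iid labels, uniformly in $\theta$, with $\Lambda'=\Lambda+O(|\theta|/\sqrt n)$. It puts the density of $G$ within $C\sqrt{\ln n/n}$ of that of $N(\theta,I)$. In both cases, integrate the difference over the ball of radius $\ln n$ about the mean. Outside this ball the normal law has mass $O(1/n)$.
\end{proof}

\subsection{Bounds in the Gaussian model}

Let $Q$ be any Markov kernel from $\R^k$ to $\R$, and let $W$ have law $Q(G,\cdot)$ given $G$. Write $\PP_\theta$ when $G\sim N(\theta,I)$, and $\PP_\Sigma$ when $G\sim N(0,\Sigma)$, with $\Sigma$ positive definite. For $R>0$, let $\widetilde W=\max(-R,\min(W,R))$.

\begin{prop}\label{prop:rigid}
There are $c,C>0$, depending only on $\Sigma$, with the following property. Let $R\ge C$. Assume that $D(W)<e^{-R^2}$ under $\PP_\theta$ for all $|\theta|\le R$, and that $d_K(W,\cN)\le e^{-R^2}$ under $\PP_0$. Then there is $\sigma\in[c,C]$ such that, under $\PP_\Sigma$,
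\begin{equation}\label{eq:rigid}
\PP(|W|>R)\le Ce^{-cR^2},\qquad d_K(\widetilde W,\sigma\cN)+|\E\widetilde W|+|\E\widetilde W^2-\sigma^2|\le\frac CR.
\end{equation}
\end{prop}

\begin{proof}
After a rotation, $\Sigma=\operatorname{diag}(\rho_1,\ldots,\rho_k)$. Extend the dot product bilinearly to $\mathbb C^k$, and define the entire functions
\begin{align*}
M(t,\theta)&\coloneqq\E_0\exp\big(t\widetilde W+\theta\cdot G-\theta\cdot\theta/2\big),\\
\mu(\theta)&\coloneqq\partial_tM(0,\theta),\qquad\nu(\theta)\coloneqq\partial_t^2M(0,\theta)-\mu(\theta)^2,\\
\mathcal E(t,\theta)&\coloneqq\partial_tM(t,\theta)-(\mu(\theta)+t\nu(\theta))M(t,\theta).
\end{align*}
For real $\theta$, the first three are the Laplace transform, mean and variance of $\widetilde W$ under $\PP_\theta$. For all complex $t,\theta$,
\begin{equation}\label{eq:apriori}
|\partial_t^jM(t,\theta)|\le R^j\exp\big(R|\re t|+|\im\theta|^2/2\big).
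\end{equation}
Below, $\delta\le1/10$ is a small constant depending only on $k$, and $R$ is large in terms of $\delta$.

\emph{Step 1: $\mathcal E$ is small for real $\theta$.} Let $\theta$ be real with $|\theta|\le\delta R$. Choose a normal variable $N_\theta$ within Kolmogorov distance $e^{-R^2}$ of the $\PP_\theta$-law of $W$, with $N_0=\cN$. By the Cauchy--Schwarz inequality,
\[
\PP_\theta(|W|>R/2)\le e^{|\theta|^2/2}\,\PP_0(|W|>R/2)^{1/2}\le2e^{\delta^2R^2/2-R^2/16}.
\]
So $\PP(|N_\theta|>R/2)\le e^{-R^2/20}$. This forces $|\E N_\theta|\le R/2$ and $\Var N_\theta\le4$, whence $\PP(|N_\theta|>R)\le e^{-R^2/32}$.

Let $t\in\mathbb C$, $|t|\le\delta R$, and $j\in\{0,1,2\}$. The function $x^je^{tx}$ has variation at most $CR^4e^{\delta R^2}$ on $[-R,R]$, and $\|N_\theta^je^{tN_\theta}\|_2\le CR^2e^{2\delta R^2}$. Integrate by parts on $[-R,R]$, and use the Cauchy--Schwarz inequality on $\{|N_\theta|>R\}$. This gives
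\begin{equation}\label{eq:real}
\big|\partial_t^jM(t,\theta)-\E N_\theta^je^{tN_\theta}\big|\le CR^4e^{2\delta R^2-R^2/64}.
\end{equation}
The expression defining $\mathcal E$ vanishes for the Laplace transform of a normal law. Hence, for $\delta$ small, $|\mathcal E(t,\theta)|\le e^{-R^2/100}$.

\emph{Step 2: $\mathcal E$ is small for complex $\theta$.} By~\eqref{eq:apriori}, $|\mathcal E|\le e^{4\delta R^2}$ for complex $|t|,|\theta|\le\delta R$. The two-constants theorem on a half-disc provides an absolute $\alpha\in(0,1)$ such that an entire function bounded by $1$ on $\{|z|\le2r\}$, and by $\eta\le 1$ on $[-2r,2r]$, is bounded by $\eta^\alpha$ on $\{|z|\le r\}$. Take $r=\delta R/(2\sqrt k)$, and apply this to $e^{-4\delta R^2}\mathcal E$ in each of $\theta_1,\ldots,\theta_k$ in turn. With $\gamma=\alpha^k/400$, and requiring $\delta\le\gamma/10$, we obtain
\begin{equation}\label{eq:complex}
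|\mathcal E(t,\theta)|\le e^{-2\gamma R^2},\qquad|t|\le\delta R,\quad\max_j|\theta_j|\le r.
\end{equation}

\emph{Step 3: $\mu$ is nearly affine and $\nu$ nearly constant.} Fix $\theta$ as in~\eqref{eq:complex}, and let $\Pi(t)=\mu(\theta)t+\nu(\theta)t^2/2$. Let $t_*\in(0,\delta R]$ be the largest radius such that $|\Pi|\le\gamma R^2$ on $\{|t|\le t_*\}$. Since $\partial_t(Me^{-\Pi})=\mathcal Ee^{-\Pi}$ and $M(0,\theta)=1$,
\begin{equation}\label{eq:ode}
|M(t,\theta)e^{-\Pi(t)}-1|\le|t|e^{-\gamma R^2}\le1/2,\qquad|t|\le t_*.
\end{equation}
On this disc, $\re\Pi\le\ln(2|M|)\le2\delta R^2$ by~\eqref{eq:apriori}. The Borel--Carath\'eodory inequality for Taylor coefficients then gives
\[
|\mu(\theta)|t_*\le4\delta R^2,\qquad|\nu(\theta)|t_*^2/2\le4\delta R^2.
\]
So $|\Pi|\le8\delta R^2<\gamma R^2$ on the disc, and maximality yields $t_*=\delta R$. Consequently $|\mu|\le4R$ and $|\nu|\le8/\delta$ on the whole polydisc.

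By~\eqref{eq:real}, $\mu(0)=O(1/R)$ and $\nu_0\coloneqq\nu(0)=1+O(1/R)$. Cauchy's estimates now give, for complex $|\theta|\le r/2$,
\begin{equation}\label{eq:affine}
\mu(\theta)=a\cdot\theta+O\Big(\frac{1+|\theta|^2}{R}\Big),\qquad\nu(\theta)=\nu_0+O\Big(\frac{|\theta|}{R}\Big).
\end{equation}
Here $a=\E_0[\widetilde WG]$ is real, and $|a|^2\le\nu_0$ by Bessel's inequality.

\emph{Step 4: changing the covariance.} Let $\xi\sim N(0,I)$ and $\Theta_j=\sqrt{\rho_j-1}\,\xi_j$, which is imaginary when $\rho_j<1$. With $\rho_*=\min(1,\rho_1,\ldots,\rho_k)$ and $\varsigma=\sqrt{1-\rho_*}<1$, we have $|\im\Theta|\le\varsigma|\xi|$. A Gaussian integral shows that $g\mapsto\E e^{\Theta\cdot g-\Theta\cdot\Theta/2}$ is the density of $N(0,\Sigma)$ with respect to $N(0,I)$. Since $\E e^{|\im\Theta|^2/2}<\infty$, Fubini's theorem gives, for real $t$,
\begin{equation}\label{eq:mix}
\E_\Sigma e^{it\widetilde W}=\E M(it,\Theta),\quad\E_\Sigma\widetilde W=\E\mu(\Theta),\quad\E_\Sigma\widetilde W^2=\E[\nu(\Theta)+\mu(\Theta)^2].
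\end{equation}
Set $\sigma^2=\nu_0+\sum_j(\rho_j-1)a_j^2\in[\rho_*\nu_0,C]$ and $M_0=\exp(ita\cdot\Theta-\nu_0t^2/2)$. Then $\E M_0=e^{-\sigma^2t^2/2}$, and $|a|^2\le\nu_0$ implies
\begin{equation}\label{eq:M0}
|M_0|\le\exp\big(\varsigma|\xi|^2/2-(1-\varsigma)\nu_0t^2/2\big).
\end{equation}
By~\eqref{eq:apriori} and~\eqref{eq:M0}, the event $\{|\Theta|>r/2\}$ contributes at most $Ce^{-cR^2}$ to $\E M_0$ and to each expectation in~\eqref{eq:mix}. The two moment bounds in~\eqref{eq:rigid} therefore follow from~\eqref{eq:affine}.

On the complementary event, and for $|t|\le\delta R$,~\eqref{eq:ode} and~\eqref{eq:affine} give
\[
M(it,\Theta)=M_0e^{\Delta},\qquad|\Delta|\le C|t|(1+t^2+|\xi|^2)/R.
\]
Choose $\delta'\le\delta$ so that $|\Delta|\le(1-\varsigma)(1+t^2+|\xi|^2)/8$ for $|t|\le\delta'R$. Using $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$ and~\eqref{eq:M0},
\[
\big|\E_\Sigma e^{it\widetilde W}-e^{-\sigma^2t^2/2}\big|\le\frac{C|t|}{R}e^{-ct^2}+Ce^{-cR^2},\qquad|t|\le\delta'R.
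\]
The left side is also at most $CR|t|$, which we use for $|t|\le R^{-2}$. Esseen's smoothing inequality on $[-\delta'R,\delta'R]$ yields $d_K(\widetilde W,\sigma\cN)\le C/R$.

Finally, $d\PP_\Sigma/d\PP_0$ has a finite moment of some order larger than one, and $\PP_0(|W|>R)\le3e^{-R^2/2}$. H\"older's inequality gives the tail bound in~\eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\ep$ is small, and thus that $n$ is large. Let $R=\frac12\sqrt{\ln(1/\ep)}$, and let $Q$ be the kernel associated with $f$. By~\eqref{eq:ptheta} and Lemma~\ref{lem:llt}, under $\PP_\theta$ with $|\theta|\le R$,
\[
D(W)\le\ep+Cn^{-1/3}<\ep^{1/4}=e^{-R^2}.
\]
After an increasing affine change of $f$, Proposition~\ref{prop:rigid} applies. By Lemma~\ref{lem:llt} again,~\eqref{eq:rigid} holds for $W=f(X)$ under the hidden Markov model. This proves~\eqref{eq:upper}.

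Under the moment assumption, $\|W\|_4\le(1+A)\|W\|_2$, so
\[
\|W-\widetilde W\|_2\le\|W\|_4\,\PP(|W|>R)^{1/4}\le C(1+A)e^{-cR^2}\|W\|_2.
\]
Since $\|\widetilde W\|_2\le C$, for $R$ large in terms of $A$ we get $\|W\|_2\le C$ and $\|W-\widetilde W\|_2\le C/R$. Hence $\E W=O(1/R)$ and $\Var W=\sigma^2+O(1/R)$, and the bound on $D^*$ follows.
\end{proof}

\begin{rem}
The shifts $\theta\ne0$ are needed in Proposition~\ref{prop:rigid}. For $k=1$, the variable $W=\Phi^{-1}(2\Phi(|G|)-1)$ is standard normal under $\PP_0$. If $G\sim N(0,\rho)$, then $\PP(W\le x)/\Phi(x)\to\rho^{-1/2}$ as $x\to-\infty$, so $W$ is not normal unless $\rho=1$.
\end{rem}

\section{A function of Gaussian variables}\label{s:gauss}

We now build a function for which the error $1/R$ above is attained. It is composed of two maps. The first turns an $N(\theta,1)$ variable into a nearly normal one with mean $R\sin(\theta/2R)$. It exploits the fact that the angle of a planar Gaussian vector, given its modulus, is a mixture of wrapped normal laws, as found by Hartman and Watson~\cite{HW}. The second converts this bounded shift into a change of both location and scale. It adapts Geary's transformation~\cite{Ge} of a ratio of normal variables.

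From here on, constants are absolute unless another dependence is stated.

\subsection{Construction of $F$}

Let $\mathbb V$ be the space of $v=(g,\eta,\zeta,b)$, where $g,\eta,\zeta\in\R$ and $b:[0,1]\to\mathbb C$ is bounded and measurable. Put
\[
\|v\|\coloneqq|g|+|\eta|+|\zeta|+|b(1)|+\|b\|_{L^3[0,1]}.
\]
Fix a smooth compactly supported $\chi:\R\to\R$ with $\chi(x)=x$ on $[-1,1]$. Fix also a smooth $r:\mathbb C\to[1/2,3/2]$, constant outside a compact set, with $r(z)=|1+z|$ for $|z|\le1/4$. Define
\[
H(b)\coloneqq\int_0^1\frac{dt}{r(b(t))^2}\in[4/9,4],\qquad y(v)\coloneqq r(b(1))\sin\Big(\frac g2+\chi(\eta)\sqrt{H(b)-1/4}\Big).
\]
Next, for $w\in\R$ and $|z|\le2$, let
\[
\beta(w)\coloneqq\frac12+\ep_0\chi(w),\qquad J(w,z)\coloneqq\frac{w+\beta(w)z}{\sqrt{1-\beta(w)^2}}.
\]
As $\ep_0\to0$, $\partial_wJ\to2/\sqrt3$ uniformly. Fix $\ep_0\in(0,1/4]$ so that $1/4\le\beta\le3/4$ and $\partial_wJ\ge1$. Then $J(\cdot,z)$ has an increasing inverse $\omega(\cdot,z)$, smooth in both variables. For $R\ge1$, set
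\[
Y(v)\coloneqq R\,y(v/R),\qquad F(v)\coloneqq R\,\omega\big(\chi(\zeta/R),y(v/R)\big).
\]
Both are $4\pi R$-periodic in $g$, and $Y$ does not depend on $\zeta$.

Write $\partial_u$ for the derivative in the direction $u\in\mathbb V$. H\"older's inequality gives $|\partial_u^jH|\le C\|u\|^j$ for $j\le3$, and the arguments of $\omega$ stay in a compact set. By the chain rule,
\begin{equation}\label{eq:smooth}
|\partial_u^jY(v)|+|\partial_u^jF(v)|\le CR^{1-j}\|u\|^j,\qquad j=0,1,2,3.
\end{equation}

Let $\beta_x=\beta(x/R)$ and
\[
\psi_x(z)\coloneqq\Phi\bigg(\frac{x+\beta_xz}{\sqrt{1-\beta_x^2}}\bigg).
\]
The first three derivatives of $\psi_x$ are bounded uniformly in $x$ and $R$. When $|\zeta|\le R$, the inequality $F(v)\le x$ is equivalent to $\zeta\le(x+\beta_xY(v))/\sqrt{1-\beta_x^2}$. So if $v$ is random, with $\zeta$ independent of $(g,\eta,b)$, then
\begin{equation}\label{eq:cond}
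\sup_x\big|\PP(F(v)\le x)-\E\psi_x(Y(v))\big|\le d_K(\zeta,\cN)+\PP(|\zeta|>R).
\end{equation}
We also record the Gaussian identity
\begin{equation}\label{eq:probit}
\E\psi_x\big(m+\sqrt{1+\kappa}\,\cN\big)=\Phi\bigg(\frac{x+\beta_xm}{\sqrt{1+\kappa\beta_x^2}}\bigg),\qquad m\in\R,\ \kappa\ge-1.
\end{equation}

\subsection{Bounds on the law of $F$}

Let $\xi,\eta,\zeta$ be standard normal variables and $B$ a standard planar Brownian motion started at $0$, all independent. For $\theta\in\R$ and $\rho\ge0$, put
\[
V_{\theta,\rho}\coloneqq(\theta+\sqrt\rho\,\xi,\eta,\zeta,B).
\]

\begin{prop}\label{prop:shift}
For every $\theta\in\R$ and $R\ge1$, there are $|\mu_\theta|\le R$ and $\sigma_\theta\in[1/2,2]$ such that $W=F(V_{\theta,1})$ satisfies
\[
d_K(W,\mu_\theta+\sigma_\theta\cN)+|\E W-\mu_\theta|+|\E(W-\mu_\theta)^2-\sigma_\theta^2|\le Ce^{-cR^2}.
\]
\end{prop}

\begin{proof}
Write $1+B_t/R=\varrho_te^{i\alpha_t}$, with $\alpha$ continuous and $\alpha_0=0$, and let $I=\int_0^1\varrho_t^{-2}dt$. By the skew-product representation~\cite[Chapter V, \S2]{RY}, the law of $\alpha_1$ given the process $\varrho$ is $N(0,I/R^2)$. Set
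\[
\alpha'\coloneqq R^{-1}\big(\xi/2+\eta\sqrt{(I-1/4)_+}\big).
\]
Given $\varrho$, this variable has the same law as $\alpha_1$ whenever $I\ge1/4$.

Outside an event of probability $Ce^{-cR^2}$, we have $\sup_t|B_t|\le R/4$ and $|\eta|\le R$. In that case $I\ge1/4$ and $Y(V_{\theta,1})=R\varrho_1\sin(\theta/2R+\alpha')$. Therefore $Y(V_{\theta,1})$ is within $Ce^{-cR^2}$, in total variation, of
\[
R\varrho_1\sin(\theta/2R+\alpha_1)=\im\big(e^{i\theta/2R}(R+B_1)\big)\sim N(m,1),\qquad m\coloneqq R\sin(\theta/2R).
\]
By~\eqref{eq:cond} and~\eqref{eq:probit}, $\PP(W\le x)=\Phi(x+\beta_xm)+O(e^{-cR^2})$. For $|x|\le R$ the argument of $\Phi$ is affine:
\[
x+\beta_xm=\frac{x-\mu_\theta}{\sigma_\theta},\qquad\sigma_\theta\coloneqq\frac1{1+\ep_0m/R},\quad\mu_\theta\coloneqq-\frac{m\sigma_\theta}2.
\]
It is at least $R/4$ at $x=R$, and at most $-R/4$ at $x=-R$. By monotonicity, the bound on the distribution functions extends to all $x$. Since $|W|\le CR$, integrating it gives the moment bounds.
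\end{proof}

\begin{prop}\label{prop:scale}
Let $\rho\ge0$, $\rho\ne1$. There are $c,C>0$, depending on $\rho$, such that $D(F(V_{0,\rho}))\ge c/R$ for $R\ge C$. Moreover, $F(V_{0,\rho})$ converges in law to a nondegenerate normal variable as $R\to\infty$.
\end{prop}

\begin{proof}
The linear and quadratic terms of $y$ at the origin are
\[
y_1(v)=\frac g2+\frac{\sqrt3}2\eta,\qquad y_2(v)=y_1(v)\re b(1)-\frac{2\eta}{\sqrt3}\int_0^1\re b(t)\,dt.
\]
By~\eqref{eq:smooth} and Taylor's formula,
\[
\psi_x(Y(v))=\psi_x(y_1(v))+R^{-1}\psi_x'(y_1(v))\,y_2(v)+O\big(R^{-2}(\|v\|^3+\|v\|^4)\big).
\]
Take $v=V_{0,\rho}$. The middle term is linear in $B$, so it has mean zero. Also $y_1(v)\sim N(0,1+\kappa)$, with $\kappa=(\rho-1)/4\ne0$. By~\eqref{eq:cond} and~\eqref{eq:probit},
\[
\PP(F(V_{0,\rho})\le x)=\Phi\big(x/\sqrt{1+\kappa\beta_x^2}\big)+O(R^{-2}).
\]
Put $\tau^2=1+\kappa/4$. For fixed $x$ we have $\beta_x^2=1/4+\ep_0x/R+O(R^{-2})$, and thus
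\[
\Phi^{-1}\big(\PP(F(V_{0,\rho})\le x)\big)=\frac x\tau-\frac{\kappa\ep_0x^2}{2\tau^3R}+O(R^{-2}).
\]
This proves the convergence in law. The second difference of the left side at $x=-1,0,1$ is $-\kappa\ep_0/(\tau^3R)+O(R^{-2})$, whereas it vanishes for every normal law. The three probabilities stay in a compact subset of $(0,1)$, near which $\Phi^{-1}$ has a bounded derivative. Any normal law must therefore miss one of them by at least $c/R$.
\end{proof}

\section{Lower bounds}\label{s:lower}

\subsection{Points in an interval}

For a hidden Markov model with values in $[0,1]$, define from its stationary version
\[
q\coloneqq\PP(X_1\le1/2),\qquad\Gamma\coloneqq\sum_{j\ge1}\Cov\big(\mathbf 1_{X_1\le1/2},\mathbf 1_{X_{1+j}\le1/2}\big).
\]
For instance, let $Z$ switch between the states $s=\pm1$ with probability $\lambda\in(0,1)$. Let $m_s$ have density $1+sa$ on $[0,1/2]$ and $1-sa$ on $(1/2,1]$, where $0<a<1$. Then
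\begin{equation}\label{eq:two}
q=\frac12,\qquad\Gamma=\frac{a^2(1-2\lambda)}{8\lambda},
\end{equation}
so that $\Gamma\ne0$ unless $\lambda=1/2$.

\begin{thm}\label{thm:lower}
For $n\ge3$ and $1\le R\le\ln n$, there are symmetric Lipschitz Borel functions $f_{n,R}:[0,1]^n\to\R$ with the following properties.

\noindent(i) If $R\ge C$ and $X_1,\ldots,X_n$ are iid with a density bounded by $n$, then
\[
cn\le\Var f_{n,R}(X)\le Cn,\qquad D^*(f_{n,R}(X))\le C\big(n^{-1/2}+e^{-cR^2}\big).
\]

\noindent(ii) For every hidden Markov model with bounded emission densities and $\Gamma\ne0$, there are $c',C'>0$ such that
\[
\Var f_{n,R}(X)\ge c'n,\qquad D(f_{n,R}(X))\ge c'/R,
\]
whenever $R\ge C'$ and $\sqrt n(2q-1)$ lies within $n^{-1/4}$ of $4\pi R\mathbb Z$. The last condition always holds if $q=1/2$.
\end{thm}

\begin{cor}\label{cor:main}
There is a sequence of symmetric Lipschitz functions $f_n:[0,1]^n\to\R$ such that, for $n\ge C$, every iid sample with density bounded by $n$ satisfies $D^*(f_n(X))\le C/\sqrt n$. For every hidden Markov model with $\Gamma\ne0$ and emission densities between two positive constants, there are $c',C'>0$ such that
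\[
\frac{c'}{\sqrt{\ln n}}\le D(f_n(X))\le D^*(f_n(X))\le\frac{C'}{\sqrt{\ln n}}
\]
for infinitely many $n$, and for all large $n$ if $q=1/2$.
\end{cor}

The first argument of $F$ will come from $N=N(x)\coloneqq\#\{i:x_i\le1/2\}$. The others require noise whose law does not depend on that of the sample. The next lemma extracts such noise in a symmetric way, using a two-source extractor in the manner of Chor and Goldreich~\cite{CG}.

\begin{lem}\label{lem:signs}
For $n\ge3$, there are symmetric Borel maps $e_1,\ldots,e_n:[0,1]^n\to\{-1,1\}^5$ with the following properties.

\noindent(i) Changing one $x_i$ changes each coordinate of each $S_l\coloneqq e_1+\cdots+e_l$ by at most $12$.

\noindent(ii) Let $X_1,\ldots,X_n$ be independent, with densities bounded by $n$. Then $(N,e_1,\ldots,e_n)$ is within $n^{-3}$, in total variation, of $N$ together with $5n$ independent fair signs, independent of $N$. The same holds for mixtures of such product laws.
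\end{lem}

\begin{proof}
For $h:[0,1]^2\to\{-1,1\}^5$ and a nonempty $I\subseteq\{1,\ldots,5\}$, let $h_I$ be the product of the coordinates of $h$ indexed by $I$. We claim that for each integer $M\ge2$ there is a Borel $h$ such that
\begin{equation}\label{eq:extr}
\Big|\iint_{x<y}h_I(x,y)u(x)u'(y)\,dx\,dy\Big|\le3M^{-1/2}
\end{equation}
for all such $I$ and all measurable $u,u':[0,1]\to[-1,1]$.

To see this, give $h$ independent uniform values on the cells of an $M\times M$ grid. The diagonal cells contribute at most $1/M$. The others contribute $M^{-2}$ times a bilinear form in the cell averages of $u$ and $u'$, whose modulus is maximal at sign vectors. By Hoeffding's inequality, the probability that this modulus exceeds $2M^{3/2}$ for some $I$ and some sign vectors is at most $62\cdot4^Me^{-4M}<1$. This proves the claim.

With $x_{(1)}\le\cdots\le x_{(n)}$ the ordered sample, let
\[
e_l\coloneqq h(x_{(l)},x_{(l+1)})\quad(l<n),\qquad e_n\coloneqq h(x_{(1)},x_{(n)}).
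\]
When one point is changed, the old and new sequences share a subsequence of length at least $n-4$. In either one, $S_l$ is the sum of an initial segment of this subsequence, of length between $l-4$ and $l$, and of at most four other terms. This gives (i).

For (ii), consider a nontrivial character of $\{-1,1\}^{5n}$, multiplied by the indicators of $\{N=j\}$ and of one ordering of the sample. It contains a factor $h_I(x,y)$ with $I\ne\emptyset$, where $x<y$ are two specified observations. Given the other observations, the remaining factors have the form $\mathbf 1_{x<y}u(x)u'(y)$ with $|u|,|u'|\le1$. By~\eqref{eq:extr}, the expectation has modulus at most $3n^2M^{-1/2}$. Summing over orderings and using Fourier inversion on $\{-1,1\}^{5n}$, the total variation distance is at most $3(n+1)2^{5n}n!\,n^2M^{-1/2}$. This is below $n^{-3}$ for $M$ large. Mixtures are handled by convexity.
\end{proof}

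\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With superscripts denoting coordinates, define
\[
v(x)\coloneqq\frac1{\sqrt n}\Big((2N-n)\big(1+S_n^1/n\big),\ S_n^2,\ S_n^3,\ \big(S^4_{\lfloor nt\rfloor}+iS^5_{\lfloor nt\rfloor}\big)_{0\le t\le1}\Big),
\]
and $f_{n,R}(x)\coloneqq c_0\sqrt n\,F(v(x))$. By Lemma~\ref{lem:signs}(i), changing one point moves $v(x)$ by at most $C/\sqrt n$. By~\eqref{eq:smooth}, $f_{n,R}$ is Lipschitz for a suitable absolute $c_0>0$. It is clearly symmetric.

In both parts of the theorem, put $\theta=\sqrt n(2q-1)$ and $U=2(N-nq)/\sqrt n$, where $q=\PP(X_1\le1/2)$ in the iid case. The first coordinate of $v(X)$ equals
\begin{equation}\label{eq:first}
\theta+U+(2q-1)\frac{S_n^1}{\sqrt n}+\frac{US_n^1}n.
\end{equation}
In case (i), $\E U^2=4q(1-q)$. In case (ii), where constants may depend on the model, geometric ergodicity gives
\begin{equation}\label{eq:varU}
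\E U^2=\rho'+O(1/n),\qquad\rho'\coloneqq4q(1-q)+8\Gamma.
\end{equation}
Since $n\ge e^R$, taking $C'$ large ensures that the emission densities are bounded by $n$. So Lemma~\ref{lem:signs}(ii) applies in both cases. Starting from $v_0=v(X)$, we make four replacements.

\begin{enumerate}
\item Obtain $v_1$ by making the signs fair, independent, and independent of $N$. The cost in total variation is at most $n^{-3}$.
\item Obtain $v_2$ by deleting the last term of~\eqref{eq:first}. Then $\E\|v_1-v_2\|^2=\E U^2/n\le C/n$.
\item The vector $v_2$ is $(\theta+U,0,0,0)$ plus the sum of the $5n$ signs multiplied by deterministic vectors of norm at most $2/\sqrt n$. Obtain $v_3$ by replacing the signs by independent standard normal variables. In case (i), replace also the $n$ independent summands of $U$ by centered normal variables of the same variance. Lindeberg's method, that is, a third-order Taylor expansion for each summand in turn, gives $|\E\Psi(v_2)-\E\Psi(v_3)|\le C/\sqrt n$ for any bounded $\Psi$ with $|\partial_u^3\Psi|\le C\|u\|^3$.
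\item The path in $v_3$ can be realized as $B_{\lfloor nt\rfloor/n}$. Obtain $v_4$ by replacing it by $B_t$. The endpoint is unchanged, and $\E\|v_3-v_4\|^2\le C/n$.
\end{enumerate}

Apply~\eqref{eq:cond} to $v_1$, using the Berry--Esseen theorem and Hoeffding's inequality for $\zeta=S_n^3/\sqrt n$. By~\eqref{eq:smooth}, the first and third derivatives of $\psi_x\circ Y$ are bounded, so this function passes through replacements 2--4. Hence
\begin{equation}\label{eq:chain}
\sup_x\big|\PP(F(v_0)\le x)-\E\psi_x(Y(v_4))\big|\le C\big(n^{-1/2}+e^{-R^2/2}\big).
\end{equation}

\emph{Part (i).} Since $4q(1-q)+(2q-1)^2=1$, the vector $v_4$ has the law of $V_{\theta,1}$, whatever the value of $q$. Write $\delta=n^{-1/2}+e^{-cR^2}$. By~\eqref{eq:chain},~\eqref{eq:cond} and Proposition~\ref{prop:shift},
\[
d_K(F(v_0),\mu_\theta+\sigma_\theta\cN)\le C\delta.
\]
It remains to identify the mean and variance. Let $\Psi=F-\mu_\theta$, so that $|\Psi|\le CR$. Each replacement changes $\E\Psi$ by $O(n^{-1/2})$. By~\eqref{eq:smooth},
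\[
|\partial_u^3(\Psi^2)|=|2\Psi\,\partial_u^3F+6\,\partial_uF\,\partial_u^2F|\le C\|u\|^3.
\]
So replacements 1 and 3 change $\E\Psi^2$ by $O(n^{-1/2})$. Replacements 2 and 4 change $(\E\Psi^2)^{1/2}$ by $O(n^{-1/2})$, by the triangle inequality in $L^2$. Working back from $v_4$ with Proposition~\ref{prop:shift}, we get $\E F(v_0)=\mu_\theta+O(\delta)$ and $\Var F(v_0)=\sigma_\theta^2+O(\delta)$. As $\delta$ is small for $R\ge C$, part (i) follows.

\emph{Part (ii).} The variable $N$ is an additive functional of the chain $(Z_i,\mathbf 1_{X_i\le1/2})$, which is irreducible and aperiodic on the finite set of its possible values. If $\rho'>0$, the Berry--Esseen theorem for such chains~\cite{N} gives $d_K(U,\sqrt{\rho'}\cN)\le C/\sqrt n$. Together with Chebyshev's inequality, this bounds the Wasserstein distance between $U$ and $\sqrt{\rho'}\cN$ by
\[
C\int_\R\min(n^{-1/2},x^{-2})\,dx\le Cn^{-1/4}.
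\]
If $\rho'=0$, the same bound follows from~\eqref{eq:varU}.

Thus, at a cost $Cn^{-1/4}$, we can replace $v_4$ in~\eqref{eq:chain} by $V_{\theta,\rho}$, where
\[
\rho=\rho'+(2q-1)^2=1+8\Gamma\ne1.
\]
By periodicity and the assumption on $\theta$, we can then replace $\theta$ by $0$ at the same cost. Using~\eqref{eq:cond} and $R\le\ln n$,
\[
d_K\big(F(v_0),F(V_{0,\rho})\big)\le C\big(n^{-1/4}+e^{-R^2/2}\big)\le Ce^{-R/4}.
\]
Proposition~\ref{prop:scale} now gives the lower bound on $D$. Its second assertion shows that $\Var F(v_0)$ is bounded away from zero for large $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For large $n$, take $f_n=f_{n,R_n}$ with $R_n=C_0\sqrt{\ln n}$, where $C_0$ is such that $e^{-cR_n^2}\le n^{-1/2}$. Theorem~\ref{thm:lower}(i) gives the iid bound. If $q\ne1/2$, the sequence $\sqrt n|2q-1|/R_n$ tends to infinity with increments $O(n^{-1/2}/R_n)$. Each time it crosses a large multiple of $4\pi$, the condition in Theorem~\ref{thm:lower}(ii) holds. This proves the lower bound.

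For the upper bound, apply the bounded difference inequality of Paulin~\cite{P} to the Markov chain $(Z_i,X_i)$. It gives $\PP(|f_n(X)-\E f_n(X)|\ge t)\le2e^{-c't^2/n}$. Since $\Var f_n(X)\ge c'n$ for the values of $n$ considered, the moment condition of Theorem~\ref{thm:upper} holds with $A$ independent of $n$. Apply that theorem with $\ep=C/\sqrt n$.
\end{proof}

In the same way, take $R$ to be a large multiple of $\sqrt{\ln(1/\ep)}$ in the model~\eqref{eq:two} with $\lambda\ne1/2$. This shows that~\eqref{eq:upper} has the right order for all sufficiently small $\ep\ge Cn^{-1/2}$, even among Lipschitz functions.

\subsection{Words on three letters}

If the Lipschitz requirement is dropped, the same loss in $D$ occurs on a fixed finite alphabet.

\begin{thm}\label{thm:three}
There are symmetric functions $\tilde f_n:\{0,1,2\}^n\to\R$ with the following properties.

\noindent(i) If the $X_i$ are iid and each letter has probability at least $a>0$, then $D(\tilde f_n(X))\le C(a)/\sqrt n$.

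\noindent(ii) Let $Z$ switch between two states with probability $\lambda\in(0,1)\setminus\{1/2\}$. Let one state emit $0$, and the other emit $1$ or $2$ with equal probabilities. Then, for large $n$,
\[
c(\lambda)/\sqrt{\ln n}\le D(\tilde f_n(X))\le C(\lambda)/\sqrt{\ln n}.
\]
\end{thm}

\begin{proof}
Constants may depend on $a$ or $\lambda$, and we may assume $n$ large. Take $R=R_n$ as above, and let $\Psi_x(g)=\PP(F(g,\eta,\zeta,B)\le x)$. Let $N$ and $N'$ count the letters $0$ and $1$. Put $g_n=\sqrt n\arcsin(2N/n-1)$, let $u_n\in(0,1)$ be the fractional part of $(N'+1)\sqrt2$, and define
\[
\tilde f_n\coloneqq\inf\{x:\Psi_x(g_n)\ge u_n\}.
\]

We first show that $u_n$ is nearly uniform given $N$, by the argument used for random walks on the circle in~\cite{Su}. In both cases, $N'$ is conditionally binomial, with success probability bounded away from $0$ and $1$. The number of trials $n-N$ is at least $cn$, except with probability $O(1/n)$. Write $\langle\cdot\rangle$ for the distance to $\mathbb Z$. When $n-N\ge cn$, the Erd\H{o}s--Tur\'an inequality bounds the conditional Kolmogorov distance from $u_n$ to the uniform law by
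\[
\frac C{\sqrt n}+C\sum_{1\le h\le\sqrt n}\frac1h\exp\big(-cn\langle h\sqrt2\rangle^2\big).
\]
For $2^j\le h<2^{j+1}$, the points $h\sqrt2$ modulo $1$ are at distance at least $c2^{-j}$ from each other and from $0$. This block contributes at most $C2^{-j}\sum_{l\ge1}\exp(-cnl^24^{-j})\le C2^j/n$. The total is $O(n^{-1/2})$, and hence, by~\eqref{eq:cond},
\[
\PP(\tilde f_n\le x)=\E\Psi_x(g_n)+O(n^{-1/2})=\E\psi_x(Y(g_n,\eta,\zeta,B))+O(n^{-1/2}),
\]
with $(\eta,\zeta,B)$ independent of $g_n$.

Let $q$ be the stationary probability of the letter $0$, and $\theta=\sqrt n\arcsin(2q-1)$. By Taylor's formula,
\[
\E\Big|g_n-\theta-\frac{N-nq}{\sqrt{nq(1-q)}}\Big|\le Cn^{-3/2}\,\E(N-nq)^2\le\frac C{\sqrt n}.
\]
In case (i), Lindeberg's method gives $d_K(\tilde f_n,F(V_{\theta,1}))\le C/\sqrt n$, and Proposition~\ref{prop:shift} concludes. In case (ii), $\theta=0$ and $(2N-n)/\sqrt n$ has limiting variance $\rho=(1-\lambda)/\lambda\ne1$. As in the proof of Theorem~\ref{thm:lower}(ii), $d_K(\tilde f_n,F(V_{0,\rho}))\le Cn^{-1/4}$, so Proposition~\ref{prop:scale} gives the lower bound. The upper bound follows from (i) and Theorem~\ref{thm:upper}.
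\end{proof}

\begin{rem}
These lower bounds concern the distance itself. They cannot be avoided by another encoding of the hidden chain in the perturbative approach of~\cite{HK}, or by any other method. They do not show that the logarithms in the particular applications of~\cite{HK} are needed. They show that a polynomial rate under a hidden Markov model cannot be deduced from symmetry, bounded differences, linear variance and a uniform Berry--Esseen bound for iid samples alone.
\end{rem}

\end{document}
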